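# EXACT MINIMAX REGULARIZATION FOR STATISTICAL INVERSE PROBLEMS WITH RANDOM AND DETERMINISTIC NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bissantz, Hohage, Munk and Ruymgaart proved that general spectral regularization methods converge at the rate of spectral cut-off when the noise is purely random and the spectrum is sufficiently regular. We determine the minimax risk of their model exactly, for every bounded injective operator, every source condition and all levels of random and deterministic noise. It is the optimal risk of an explicit filter with two regularization parameters, on which no nonlinear estimator can improve. Spectral cut-off loses at most a factor $3.0156\ldots$, and this constant is sharp. Iterations using only matrix-vector products come within any factor $1+\delta$ of the minimax risk. For mildly ill-posed problems they need the same order of steps as $\nu$-methods, and the filter remains asymptotically minimax under Gaussian white noise, uniformly in the ratio of the two noise levels.

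**AMS subject classifications.** 62G05, 62C20, 65J20, 65J22

**Key words.** Statistical inverse problems, minimax risk, mixed noise, spectral cut-off, iterative regularization, optimal recovery

## 1. Introduction

We study the recovery of an element $f$ of a Hilbert space $\mathbb H_1$ from data

$$Y=Kf+\sigma\varepsilon+\tau\xi. \tag{1.1}$$

Here $K:\mathbb H_1\to\mathbb H_2$ is a known bounded injective linear operator, which need not be compact. The error $\varepsilon$ is random with bounded covariance, and $\xi$ is a deterministic vector with $\|\xi\|\le1$. Estimators are compared by their mean integrated square error (MISE) $\mathbf E\|\hat f-f\|^2$.

Bissantz, Hohage, Munk & Ruymgaart [2, Theorem 3] bounded the MISE of general spectral methods in this model. For $\tau=0$, and under regularity conditions on the spectral distribution of $K^*K$, they showed that these methods are within a constant factor of spectral cut-off [2, Theorem 5]. Later work includes converse results (Hohage & Weidling [7]), rates for conjugate gradients (Hucker & Reiß [8]) and comparisons of filters in linear regression (Kim *et al.* [10]). For compact $K$, Gaussian white noise and $\tau=0$, Ding & Mathé [4] proved that spectral cut-off is within a factor $4.84$ of the minimax risk, following Donoho, Liu & MacGibbon [5].

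Exact results are available when one of the two errors is absent. For $\sigma=0$ a generalized Tikhonov method is optimal (Melkman & Micchelli [14], Tautenhahn [18]). Magaril-Il'yaev & Osipenko [12] describe whole families of optimal filters in that case. For $\tau=0$ the best linear estimator is that of Pinsker [16], who proved its asymptotic optimality under Gaussian noise. If only the variances of the noise are restricted, Pinsker's estimator is exactly minimax. See Wilczyński [19], Krivosheev [11] and, for multiplication operators on the line, Osipenko [15]. These are the closest predecessors of our main theorem.

With both errors present, Mathé & Pereverzev [13] obtained optimal orders in Hilbert scales. Juditsky & Nemirovski [9] and Bekri, Juditsky & Nemirovski [1] design estimators in finite dimensions by convex programming. To our knowledge neither the exact minimax risk nor a minimax estimator has been found for this case.

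We find both, without regularity conditions on the spectrum. The filter is determined by a quadratic inequality at each frequency. The matching lower bound uses a deterministic error that cancels part of the signal, together with a random error that makes the posterior mean linear. The comparison with spectral cut-off in [2] is thereby replaced by a comparison with all estimators, with constant one and for all $\tau$. We also show that iterative methods approach this constant. Throughout, the parameters are chosen a priori; adaptation to unknown smoothness is not treated.

In §2 we fix the model and define the filter. The main results are stated in §3. Gaussian white noise is considered in §4, and §5 applies the results to mildly ill-posed problems. The proofs for §3 and §4 are given in §6.

## 2. Framework

**2.1. Spectral estimators and smoothness classes.** All Hilbert spaces are real and separable. By the spectral theorem, $K^*K=U^*M_\rho U$, where $U:\mathbb H_1\to L^2(\mathbb S,\Sigma)$ is unitary, $\Sigma$ is $\sigma$-finite, and $M_\rho$ is multiplication by a function $0<\rho\le\|K\|^2$. We write $K=V(K^*K)^{1/2}$ with an isometry $V$. A bounded measurable filter $\Phi$ defines the estimator $\Phi(K^*K)K^*Y$. Spectral cut-off corresponds to $\Phi^{\rm SC}_\gamma(t)=t^{-1}1_{\{t\ge\gamma\}}$.

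Let $\Lambda:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing with $\Lambda(0)=0$, and let $\overline w>0$. The smoothness class is

$$F=\{\Lambda(K^*K)w:\|w\|\le\overline w\}.$$

**2.2. Noise model.** Let $\sigma>0$ and $\tau\ge0$. For measurable $E\subset\mathbb S$ let $\pi_E=VU^*M_{1_E}UV^*$, an orthogonal projection in $\mathbb H_2$. We denote by $\mathcal N$ the class of centered Hilbert-space processes $\varepsilon$ on $\mathbb H_2$ with

$$\|\mathbf{Cov}_\varepsilon\|\le1,\qquad \Sigma_\varepsilon(E):=\operatorname{tr}(\pi_E\mathbf{Cov}_\varepsilon\pi_E)\le\Sigma(E)\quad\text{for all }E. \tag{2.1}$$

The set function $\Sigma_\varepsilon$ is a measure, and

$$\mathbf E\|\Phi(K^*K)K^*\varepsilon\|^2=\int\rho\,\Phi(\rho)^2\,d\Sigma_\varepsilon. \tag{2.2}$$

Thus (2.1) is the noise condition of [2, Assumption 1], which reads $\mathbf{Var}(UK^*\varepsilon)\le\rho$, without the requirement $\mathbf E\|K^*\varepsilon\|^2<\infty$. The lower bounds in §3 use finite-dimensional noise, so they also hold with that requirement.

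We normalize $\Sigma$ to have no atom of mass greater than one. This does not change $\mathcal N$, because $\pi_E$ has rank one for an atom $E$, so that $\Sigma_\varepsilon(E)\le1$ in any case.

The worst-case risk of an estimator and the minimax risk are

$$\mathcal R(\hat f)=\sup_{f\in F,\ \|\xi\|\le1,\ \varepsilon\in\mathcal N}\mathbf E\|\hat f-f\|^2,\qquad \mathcal M=\inf_{\hat f}\mathcal R(\hat f).$$

The infimum is over all measurable functions of the data. We write $\mathcal R(\Phi)$ for the risk of a spectral estimator.

**2.3. A filter with two parameters.** For $p>0$ and $u\ge0$ let

$$h(p,u)=\frac{(1-p)_+}{1+\sqrt{p\,\bigl(1-u(1-p)\bigr)_+}}\in[0,1].$$

This function is continuous, and it is nondecreasing in $u$. Solving a quadratic equation shows that

$$\frac{(1-\psi)^2}{p}+u\psi^2\le1 \tag{2.3}$$

has a solution $\psi\ge0$ if and only if $u(1-p)\le1$. In that case $h(p,u)$ is its smallest nonnegative solution.

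For $\alpha>0$ and $\beta\ge0$ define

$$p_\alpha(t)=\frac{\Lambda(\alpha)^2}{\Lambda(t)^2},\qquad \Phi_{\alpha,\beta}(t)=\frac1t\,h\Bigl(p_\alpha(t),\frac\beta t\Bigr). \tag{2.4}$$

With $\Phi_{\alpha,\beta}(0)=0$, this filter is continuous and vanishes on $[0,\alpha]$. We call $(\alpha,\beta)$ *admissible* if

$$\beta\bigl(1-p_\alpha(t)\bigr)\le t\qquad\text{for all }t>0\text{ in the spectrum of }K^*K. \tag{2.5}$$

For $\beta=0$, (2.4) is Pinsker's filter. Where equality holds in (2.5), it agrees with the generalized Tikhonov filter $(t+\beta p_\alpha(t))^{-1}$.

## 3. MISE estimates

**3.1. The minimax risk.** Put

$$J(\alpha,\beta)=\overline w^2\Lambda(\alpha)^2+\frac{\tau^2}{\beta}+\sigma^2\int\rho\,\Phi_{\alpha,\beta}(\rho)^2\,d\Sigma,$$

where $\tau^2/0$ means $0$ for $\tau=0$ and $\infty$ otherwise.

**Theorem 1.** *Let $K$, $\Lambda$, $\overline w$, $\sigma$ and $\tau$ be as in §2.*

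*1. Every bounded measurable filter satisfies*

$$\mathcal R(\Phi)=\inf_{0<\theta<1}\operatorname*{ess\,sup}_{\mathbb S}\left\{\frac{\overline w^2\Lambda(\rho)^2(1-\rho\Phi(\rho))^2}{\theta}+\frac{\tau^2\rho\,\Phi(\rho)^2}{1-\theta}\right\}+\sigma^2\int\rho\,\Phi(\rho)^2\,d\Sigma. \tag{3.1}$$

*2. Every admissible pair satisfies $\mathcal R(\Phi_{\alpha,\beta})\le J(\alpha,\beta)$, and*

$$\mathcal M=\inf_{(\alpha,\beta)\ \rm admissible}\mathcal R(\Phi_{\alpha,\beta})=\inf_{(\alpha,\beta)\ \rm admissible}J(\alpha,\beta). \tag{3.2}$$

The methods studied in [2] are families $\Phi_\gamma$ which, for small $\gamma$, satisfy

$$|t\Phi_\gamma(t)|\le C_2,\qquad|\gamma\Phi_\gamma(t)|\le C_3,\qquad\Lambda(t)|1-t\Phi_\gamma(t)|\le C_\Lambda\Lambda(\gamma) \tag{3.3}$$

on the spectrum. Let $R(\gamma)=\Sigma\{\rho\ge\gamma\}$. Since $\min(1/\rho,\rho/\gamma^2)\le\gamma^{-2}\min(\rho,\gamma)$, formula (3.1) gives

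$$\mathcal R(\Phi_\gamma)\le\Bigl(C_\Lambda\overline w\Lambda(\gamma)+\tau\sqrt{C_2C_3/\gamma}\Bigr)^2+\frac{\max(C_2,C_3)^2\sigma^2}{\gamma^2}\int_0^\gamma R(t)\,dt.$$

This recovers the bound [2, (3.9)] without a smoothness condition on $R$.

**Remark 2.**

1. Suppose that $K^{-1}$ is unbounded, $\tau>0$, and $\mathcal M$ is smaller than the risk $\overline w^2\Lambda(\|K\|^2)^2$ of the zero estimator. Then the infimum in (3.2) is attained. Indeed, along a minimizing sequence for $J$, $\beta$ stays away from $0$ and $\limsup\alpha<\|K\|^2$. Condition (2.5) at a small spectral value keeps $\alpha$ away from $0$, and at $t=\|K\|^2$ it keeps $\beta$ bounded. By Fatou's lemma any limit point is a minimizer.
2. For the loss $\|K\hat f-g\|^2$ with exact data $g=\Lambda(KK^*)w$, as in [2, (3.10)], the noise multiplier $\rho^{-1/2}$ becomes $1$. The proof of Theorem 1 uses no relation between this multiplier and $\Lambda(\rho)$. Hence the minimax risk for this loss is the infimum of $\overline w^2\Lambda(\alpha)^2+\tau^2/\beta+\sigma^2\int h(p_\alpha(\rho),\beta)^2d\Sigma$ subject to $\beta(1-p_\alpha(\rho))\le1$ a.e.

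**3.2. Comparison with spectral cut-off.** Formula (3.2) allows us to determine how far the benchmark of [2] can be from optimal. Let $x_0=0.42414\ldots$ be the solution in $(0,1)$ of $1/x+\ln x=3/2$, and let

$$C_*=(1-x_0)^{-2}=3.0156\ldots$$

**Theorem 3.** *In the setting of Theorem 1,*

$$\inf_{\gamma>0}\mathcal R(\Phi^{\rm SC}_\gamma)\le C_*\mathcal M. \tag{3.4}$$

*There is a problem for which equality holds.*

As a consequence, the order optimality of general methods extends to all $\tau$.

**Corollary 4.** *Suppose that there are $L>1$ and $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$, (3.3) holds and*

$$\Sigma\{\gamma/L\le\rho<\gamma\}>0,\qquad\gamma^{-2}\int_{\rho<\gamma}\rho\,d\Sigma\le L\int_{\rho\ge\gamma}\rho^{-1}d\Sigma. \tag{3.5}$$

*Then $\inf_\gamma\mathcal R(\Phi_\gamma)\le C\mathcal M$ whenever $4\mathcal M<\overline w^2\Lambda(\gamma_0/L^2)^2$, with $C$ independent of $\sigma$ and $\tau$.*

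The hypotheses of [2, Theorem 5] imply (3.5). They make $R$ either strictly decreasing near zero or such that $\liminf_{\gamma\searrow0} R(\gamma/2)/R(\gamma)>1$, which gives the first condition. The second is established in the proof of that theorem.

**3.3. Iterative methods.** A polynomial filter of degree $N$ can be evaluated with $N$ applications of $K^*K$ to $K^*Y$. It requires no eigenvectors and no inversion. We scale the problem so that $\|K\|=1$, and we assume $\rho\in L^1(\Sigma)$, as in [2].

**Theorem 5.** *The infimum of $\mathcal R(\Phi)$ over polynomials $\Phi$ equals $\mathcal M$.*

*Suppose in addition that $\Lambda(t)/t^\nu$ is nonincreasing on $(0,1]$ for some $\nu\ge1/2$. Let $(\alpha,\beta)$ be admissible with $\alpha\le1$ and $J(\alpha,\beta)<\infty$, and put*

$$Q=\frac1{J(\alpha,\beta)}\left(\frac{\tau^2}\alpha+\sigma^2\int\frac{\rho}{(\rho+\alpha)^2}\,d\Sigma\right).$$

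*Then for every $\delta\in(0,1]$ there is an explicit polynomial $\Phi$ with*

$$\mathcal R(\Phi)\le(1+\delta)J(\alpha,\beta),\qquad\deg\Phi\le\frac{C_\nu}{\delta\sqrt\alpha}\,\ln\frac{2+Q}{\delta}, \tag{3.6}$$

*where $C_\nu$ depends only on $\nu$.*

## 4. Gaussian white noise

The lower bound in Theorem 1 uses non-Gaussian members of $\mathcal N$. We now show that knowing the noise to be Gaussian helps little.

Let $K$ be compact, let $\Sigma$ be the counting measure, and let $\rho_j$ be the eigenvalues of $K^*K$. Gaussian white noise then belongs to $\mathcal N$. Denote by $\mathcal M_G$ the minimax risk over $f\in F$ and $\|\xi\|\le1$ for this noise, and put

$$\omega^2=\max_j\min\Bigl\{\overline w^2\Lambda(\rho_j)^2,\frac{\sigma^2}{\rho_j}\Bigr\},\qquad z=\min\Bigl\{\frac{\sigma^2}{\tau^2},\Bigl(1+\frac{\tau^2}{\sigma^2}\Bigr)\frac{\omega^2}{\mathcal M}\Bigr\}.$$

**Theorem 6.** *For all $\sigma>0$ and $\tau\ge0$,*

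$$\max\{4/5,\ 1-20z^{1/4}\}\,\mathcal M\le\mathcal M_G\le\mathcal M. \tag{4.1}$$

Hence $\mathcal M_G\sim\mathcal M$ as $\tau/\sigma\to\infty$, for every compact operator and every $\Lambda$. If $\omega^2\le\mathcal M$, comparing $\tau^2/\sigma^2$ with $\sqrt{\mathcal M}/\omega$ gives $z\le2\omega/\sqrt{\mathcal M}$. So $\mathcal M_G\sim\mathcal M$ also holds whenever $\omega^2=o(\mathcal M)$, whatever the size of $\tau$.

By (3.4) and (4.1), spectral cut-off is always within a factor $\frac54C_*<3.77$ of $\mathcal M_G$. This improves the constant $4.84$ of [4] and removes the restriction $\tau=0$.

## 5. Applications

Consider a mildly ill-posed problem with

$$\Lambda(t)=t^\nu,\qquad R(\gamma)\sim c\gamma^{-q}\quad(\gamma\searrow0),\qquad\nu,c,q>0. \tag{5.1}$$

By Weyl's law this covers $K^*K=(I-\Delta)^{-a}$ on a closed $d$-dimensional manifold, with $F$ a ball in $H^s$, $\nu=s/(2a)$ and $q=d/(2a)$. It also covers the corresponding non-compact convolution operators on $\mathbb R^d$. Define

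$$b_\nu=\frac{(2\nu+1)^{1+1/(2\nu)}}{2\nu},\qquad I(b)=q\int_1^\infty h(y^{-2\nu},b/y)^2\,y^{-2-q}\,dy.$$

**Corollary 7.** *Assume (5.1). As $\sigma,\tau\to0$, with no restriction on their ratio,*

$$\mathcal M\sim\min_{\alpha>0,\ 0\le b\le b_\nu}\Bigl\{\overline w^2\alpha^{2\nu}+\frac{\tau^2}{b\alpha}+c\,\sigma^2\alpha^{-1-q}I(b)\Bigr\}. \tag{5.2}$$

*In the setting of §4, $\mathcal M_G\sim\mathcal M$. If $q<1$ and $\delta\in(0,1]$, the risk $(1+\delta+o(1))\mathcal M$ is reached with $O\bigl(\delta^{-1}\ln(2/\delta)\,\mathcal M^{-1/(4\nu)}\bigr)$ applications of $K^*K$.*

*Proof.* Write $\beta=b\alpha$. The function $y/(1-y^{-2\nu})$ on $(1,\infty)$ has minimum $b_\nu$, at $y_\nu=(2\nu+1)^{1/(2\nu)}$. Hence all pairs with $b\le b_\nu$ are admissible. Both sides of (5.2) tend to zero, so only $\alpha\to0$ matters.

By (5.1) the spectrum contains points $(1+o(1))y_\nu\alpha$. Admissibility therefore forces $b\le b_\nu+o(1)$. Replacing $b$ by $\min(b,b_\nu)$ does not increase the variance and changes $\tau^2/\beta$ by a factor $1+o(1)$. We may thus assume $b\le b_\nu$.

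The image of $\alpha^q\Sigma$ under $\rho/\alpha$ converges weakly on $[1,\infty)$ to $cqy^{-1-q}dy$. The function $h(y^{-2\nu},b/y)^2/y$ is jointly continuous and at most $1/y$. Since $I(b)\ge I(0)>0$, the variance term of $J$ is $(1+o(1))c\sigma^2\alpha^{-1-q}I(b)$, uniformly in $b$. Now (5.2) follows from (3.2).

By (5.2), $\mathcal M$ is at least of order $\sigma^{4\nu/(2\nu+1+q)}$, whereas $\omega^2=O(\sigma^{4\nu/(2\nu+1)})$. Theorem 6 gives the second claim.

At a minimizer in (5.2), differentiation in $\alpha$ shows that $\alpha^{2\nu}\asymp\mathcal M$. Moreover $\tau^2/\alpha\le b_\nu J$, and $\int\rho(\rho+\alpha)^{-2}d\Sigma=O(\alpha^{-1-q})$ for $q<1$. So $Q$ is bounded, and Theorem 5 with exponent $\max(\nu,1/2)$ gives the last claim. ∎

For fixed $\delta$ the number of steps is $O(\alpha^{-1/2})$. This is the order that $\nu$-methods need to reach the optimal rate [6, Chapter 6].

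## 6. Appendix: Proofs and auxiliary results

We begin with two lemmas. Both use Sion's theorem [17]: infimum and supremum of a continuous convex-concave function on a product of convex sets may be interchanged if one of the sets is compact.

**Lemma 8.** *For bounded measurable functions $m_1,m_2$ on a $\sigma$-finite measure space, with norms taken in $L^2$,*

$$\sup_{\|g_1\|,\|g_2\|\le1}\|m_1g_1+m_2g_2\|^2=\inf_{0<\theta<1}\operatorname{ess\,sup}\Bigl\{\frac{m_1^2}\theta+\frac{m_2^2}{1-\theta}\Bigr\}.$$

*Proof.* By duality the left side equals $\sup_{\|g\|=1}(\|m_1g\|+\|m_2g\|)^2$. The closure $\Gamma$ of the set of pairs $(\|m_1g\|^2,\|m_2g\|^2)$ is the closed convex hull of the essential range of $(m_1^2,m_2^2)$, which is compact. Write $(\sqrt x+\sqrt y)^2=\inf_\theta\{x/\theta+y/(1-\theta)\}$ and interchange this infimum with the supremum over $\Gamma$. ∎

Next we discretize the spectrum, as is done on the line in [15]. Fix $\lambda>1$. Up to a null set, partition $\mathbb S$ into at most countably many cells $E_j$ with $v_j=\Sigma(E_j)\in(0,1]$, on each of which $\rho$ and $\Lambda(\rho)^2$ vary by a factor of at most $\lambda$. In the setting of §4 we take singletons and $\lambda=1$. Put

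$$e_j=v_j^{-1/2}VU^*1_{E_j},\qquad\varphi_j=v_j^{-1/2}U^*(\rho^{-1/2}1_{E_j}),$$

$$\rho_j=\|\varphi_j\|^{-2},\qquad\Lambda_j=\|\varphi_j\|\big/\|\Lambda(K^*K)^{-1}\varphi_j\|.$$

The $e_j$ are orthonormal, the $\varphi_j$ are orthogonal, and $K\varphi_j=e_j$. The numbers $\rho_j^{-1}$ and $\Lambda_j^{-2}$ are weighted averages of $\rho^{-1}$ and $\Lambda(\rho)^{-2}$ over $E_j$, so

$$\rho^{-1}\le\lambda\rho_j^{-1},\qquad\Lambda(\rho)^2\le\lambda\Lambda_j^2\qquad\text{on }E_j. \tag{6.1}$$

If $\varepsilon_1,\dots,\varepsilon_n$ are independent and centered with variances $v_j$, then

$$\varepsilon=\sum_{j\le n}\varepsilon_je_j\in\mathcal N,\qquad\Sigma_\varepsilon(E)=\sum_{j\le n}\Sigma(E\cap E_j). \tag{6.2}$$

Let $D_n$ be the maximum of

$$\sum_{j\le n}r_j,\qquad r_j=\frac{a_j^2}{\rho_j}\cdot\frac{\sigma^2v_j}{(a_j-b_j)^2+\sigma^2v_j}, \tag{6.3}$$

subject to

$$0\le b_j\le a_j,\qquad\sum_{j\le n}\frac{a_j^2}{\rho_j\Lambda_j^2}\le\overline w^2,\qquad\sum_{j\le n}b_j^2\le\tau^2. \tag{6.4}$$

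The sequence $D_n$ is nondecreasing, and $D:=\sup_nD_n\le\overline w^2\Lambda(\|K\|^2)^2$.

**Lemma 9.** *The infimum of $J$ over admissible pairs is at most $\lambda D$.*

*Proof.* We first show that for $a,b\ge0$ and $s>0$ there are $0\le b'\le a'\le a$ with $b'\le b$ and

$$\min_{0\le\psi\le1}\bigl\{((1-\psi)a+\psi b)^2+s\psi^2\bigr\}\le\frac{a'^2s}{(a'-b')^2+s}. \tag{6.5}$$

In each of the following cases the expression in braces equals the right side.

- If $a\le b$, take $\psi=0$ and $a'=b'=a$.
- If $a>b$ and $b(a-b)\le s$, take $\psi=a(a-b)/((a-b)^2+s)\le1$, $a'=a$ and $b'=b$.
- If $b(a-b)>s$, take $\psi=1$, $a'=b+s/b$ and $b'=b$.

For $\psi\in[0,1]^n$ and nonnegative vectors $x,y$ with $\sum x_j\le1$ and $\sum y_j\le1$, let

$$G(\psi;x,y)=\sum_{j\le n}\Bigl(\overline w\Lambda_j(1-\psi_j)\sqrt{x_j}+\tau\rho_j^{-1/2}\psi_j\sqrt{y_j}\Bigr)^2+\sigma^2\sum_{j\le n}\frac{v_j\psi_j^2}{\rho_j}.$$

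Apply (6.5) to each coordinate with $a=\overline w\Lambda_j\sqrt{\rho_jx_j}$, $b=\tau\sqrt{y_j}$ and $s=\sigma^2v_j$. The resulting $a_j',b_j'$ satisfy (6.4), so $\min_\psi G\le D$ for all $x,y$.

The function $G$ is convex in $\psi$. It is concave in $(x,y)$, because $\sqrt{x_jy_j}$ is concave and has a nonnegative coefficient. Hence some $\psi$ satisfies $\max_{x,y}G(\psi;x,y)\le D$.

Let $\delta>0$ and apply Lemma 8 on $\{1,\dots,n\}$ to the first sum in $G$. Choose $\theta$ for which the essential supremum $T$ in that lemma is within $\delta$ of the infimum. Then $A=\theta T+\delta$ and $B=(1-\theta)T+\delta$ satisfy

$$\frac{\overline w^2\Lambda_j^2(1-\psi_j)^2}{A}+\frac{\tau^2\psi_j^2}{B\rho_j}\le1,\qquad A+B+\sigma^2\sum_j\frac{v_j\psi_j^2}{\rho_j}\le D+3\delta, \tag{6.6}$$

where $j$ ranges over $1,\dots,n$. We have $A,B\in[\delta,D+3\delta]$ and $\psi_j\in[0,1]$ for every $n$. A diagonal subsequence and Fatou's lemma therefore give $A$, $B$ and $(\psi_j)$ satisfying (6.6) with $j$ ranging over all cells.

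Put $\beta=\tau^2/(\lambda B)$. If $\lambda A\ge\overline w^2\Lambda(\|K\|^2)^2$, take $\alpha=\|K\|^2$. This pair is admissible, its filter vanishes on the spectrum, and $J\le\lambda(A+B)$.

Otherwise define $\alpha$ by $\overline w^2\Lambda(\alpha)^2=\lambda A$. By (6.1) and (6.6), $\psi_j$ solves (2.3) with $p=p_\alpha(\rho)$ and $u=\beta/\rho$ on $E_j$. So (2.5) holds at $t=\rho$ almost everywhere, and by continuity on the positive spectrum. Moreover $\rho\Phi_{\alpha,\beta}(\rho)\le\psi_j$ on $E_j$, since $h$ is the smallest solution.

In both cases $J(\alpha,\beta)\le\lambda(D+3\delta)$. Let $\delta\searrow0$. ∎

**Proof of Theorem 1.** By (2.2) the variance is at most the last term in (3.1). The noises (6.2) approach this value as $n$ increases. After applying $U$, the bias is

$$(\rho\Phi(\rho)-1)\Lambda(\rho)\,Uw+\tau\rho^{1/2}\Phi(\rho)\,UV^*\xi. \tag{6.7}$$

Since $UV^*$ maps the unit ball onto the unit ball, Lemma 8 yields (3.1).

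Write $\psi=\rho\Phi(\rho)$. The Cauchy–Schwarz inequality, applied pointwise in (6.7), shows that

$$\frac{(1-\psi)^2}{p_\alpha(\rho)}+\frac{\beta\psi^2}{\rho}\le C\ \text{ a.e.}\quad\Longrightarrow\quad\|\text{bias}\|^2\le C\Bigl(\overline w^2\Lambda(\alpha)^2+\frac{\tau^2}\beta\Bigr). \tag{6.8}$$

For an admissible pair and $\Phi=\Phi_{\alpha,\beta}$ we may take $C=1$. Thus $\mathcal M\le\mathcal R(\Phi_{\alpha,\beta})\le J(\alpha,\beta)$. By Lemma 9, and because $\lambda>1$ is arbitrary, it remains to show that $\mathcal M\ge D_n$.

Take a maximizer of (6.3), and put $d_j=a_j-b_j$ and $c_j=(d_j^2+\sigma^2v_j)^{1/2}$. Let $(\eta_j,\zeta_j)$, $j\le n$, be independent pairs of symmetric random signs with $\mathbf E\eta_j\zeta_j=d_j/c_j$. Then

$$\mathbf E[\zeta_j\mid\eta_j]=\frac{d_j}{c_j}\eta_j,\qquad\mathbf E[\eta_j\mid\zeta_j]=\frac{d_j}{c_j}\zeta_j.$$

Define

$$f=\sum a_j\eta_j\varphi_j,\qquad\tau\xi=-\sum b_j\eta_je_j,\qquad\sigma\varepsilon=\sum(c_j\zeta_j-d_j\eta_j)e_j,$$

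with $\xi=0$ if $\tau=0$. By (6.4), $f\in F$ and $\|\xi\|\le1$ for every $\eta$. Given $\eta$, the coefficients of $\varepsilon$ are independent and centered with variances $v_j$. So the conditional law of $\varepsilon$ belongs to $\mathcal N$ by (6.2). Consequently $\mathcal R(\hat f)\ge\mathbf E\|\hat f-f\|^2$ for every estimator, where the expectation includes $\eta$.

The data are $Y=\sum c_j\zeta_je_j$, a function of $\zeta$ alone. Therefore

$$\mathcal R(\hat f)\ge\sum_{j\le n}\frac{a_j^2}{\rho_j}\,\mathbf E\,\mathbf{Var}(\eta_j\mid\zeta)=\sum_{j\le n}\frac{a_j^2}{\rho_j}\Bigl(1-\frac{d_j^2}{c_j^2}\Bigr)=D_n.\qquad∎$$

**Proof of Theorem 3.** Fix an admissible pair with finite $J$. For $0<x<1$ consider the cut-off estimator that retains $\{t:p_\alpha(t)\le x^2\}$. On the discarded set, $\Lambda(t)\le\Lambda(\alpha)/x$. On the retained part of the spectrum, $t\ge\beta(1-x^2)$ by (2.5). The two terms in (6.7) have disjoint supports, so the risk is at most

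$$\frac{\overline w^2\Lambda(\alpha)^2}{x^2}+\frac{\tau^2}{\beta(1-x^2)}+\sigma^2\int_{p_\alpha(\rho)\le x^2}\rho^{-1}d\Sigma. \tag{6.9}$$

We average over $x$ with the probability density $2C_*(1-x)$ on $[x_0,1]$. By the definition of $x_0$,

$$\mathbf E\,x^{-2}=2C_*\Bigl(\frac1{x_0}-1+\ln x_0\Bigr)=C_*,\qquad\mathbf E\,(1-x^2)^{-1}=2C_*\ln\frac2{1+x_0}\le C_*.$$

Furthermore

$$P(x^2\ge p)\le C_*(1-\sqrt p)_+^2=C_*h(p,0)^2\le C_*h(p,u)^2.$$

The average of (6.9) is thus at most $C_*J(\alpha,\beta)$, and (3.2) gives (3.4).

For equality, take $\mathbb S=(0,1)$ and $d\Sigma=2s^2ds$, and let $K$ be multiplication by $\sqrt s$ on $L^2(\Sigma)$. Let $\Lambda(t)=t$, $\overline w=\sigma=1$ and $\tau=0$. By (3.1), $\mathcal R(\Phi^{\rm SC}_\gamma)=\gamma^2+\int_\gamma^12s\,ds=1$ for $\gamma\le1$, and the risk is also $1$ for $\gamma>1$. On the other hand,

$$J(\alpha,0)=\alpha^2+\int_\alpha^1(1-\alpha/s)^2\,2s\,ds=(1-2\alpha)^2-2\alpha^2\ln\alpha.$$

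At $\alpha=x_0$ this equals $(1-x_0)^2=1/C_*$. ∎

**Proof of Corollary 4.** By Theorem 3 there is $\gamma$ with $r:=\mathcal R(\Phi^{\rm SC}_\gamma)\le4\mathcal M$. If $\gamma>\gamma_0/L$, then (3.1) and (3.5) give $r\ge\overline w^2\Lambda(\gamma_0/L^2)^2$, which is excluded. So $L\gamma\le\gamma_0$. Using (3.5) at $\gamma$ and at $L\gamma$, we find

$$r\ge\max\Bigl\{\overline w^2\Lambda(\gamma/L)^2,\ \frac{\tau^2}{L\gamma},\ \sigma^2\int_{\rho\ge\gamma}\rho^{-1}d\Sigma\Bigr\}.$$

Apply (3.1) to $\Phi_{\gamma/L}$ with $\theta=1/2$, and split the variance integral at $\rho=\gamma$. By (3.3) and (3.5),

$$\mathcal R(\Phi_{\gamma/L})\le(2C_\Lambda^2+2C_2C_3L^2+C_2^2+C_3^2L^3)\,r.\qquad∎$$

**Proof of Theorem 5.** Suppose that the weight $t\Phi(t)$ is changed by a function $e(t)$. By the triangle inequality, (2.2) and (6.7), $\mathcal R(\Phi)^{1/2}$ changes by at most

$$\overline w\sup|e(t)|\Lambda(t)+\tau\sup\frac{|e(t)|}{\sqrt t}+\sigma\Bigl(\int\frac{e(\rho)^2}{\rho}\,d\Sigma\Bigr)^{1/2}. \tag{6.10}$$

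As $\rho\in L^1(\Sigma)$, the risk is continuous under uniform convergence of filters. The first claim follows from (3.2) and the Weierstrass theorem.

For the second claim we average a slightly modified weight against a Jackson kernel (see [3]). Averaging preserves the quadratic inequality in (6.8), so no smoothness of the weight is needed.

*Step 1: the modified weight.* Put $\kappa=\delta/(20\nu)$, $\lambda=1+\kappa$ and

$$g(t')=h\bigl(\lambda^{2\nu}p_\alpha(t'),\ \beta/(\lambda t')\bigr)\quad(0<t'\le1),\qquad g(0)=0.$$

By the growth condition on $\Lambda$, $g(t')=0$ for $t'\le\lambda\alpha$. Let $t>0$ be in the spectrum and $1/\lambda\le t'/t\le\lambda$. Then

$$p_\alpha(t)\le\lambda^{2\nu}p_\alpha(t')\le\lambda^{4\nu}p_\alpha(t),\qquad\lambda^{-2}\beta/t\le\beta/(\lambda t')\le\beta/t.$$

Hence $t\Phi_{\alpha,\beta}(t)$ solves the inequality (2.3) that defines $g(t')$. Since $\lambda^2\le\lambda^{4\nu}$, it follows that $g(t')$ lies in the interval

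$$I_t=\Bigl\{\psi\in[0,t\Phi_{\alpha,\beta}(t)]:\ \frac{(1-\psi)^2}{p_\alpha(t)}+\frac{\beta\psi^2}t\le\lambda^{4\nu}\Bigr\}.$$

*Step 2: the polynomial.* Let $m=\lceil4\pi/(\kappa\sqrt\alpha)\rceil$, let $k\ge\nu+1/2$ be an integer, and write $t=\sin^2(\vartheta/2)$. The kernel

$$r(\vartheta)=\Bigl(\frac{\sin(m\vartheta/2)}{m\sin(\vartheta/2)}\Bigr)^{2k}=\Bigl(m^{-2}\sum_{i,j=1}^m\cos\bigl((i-j)\vartheta\bigr)\Bigr)^k$$

is an even trigonometric polynomial of degree $k(m-1)$. Using $1-\cos l\vartheta\le2l^2t$ for the last inequality, we have

$$0\le r\le1,\qquad r\le(m^2t)^{-k},\qquad1-r\le km^2t. \tag{6.11}$$

Let $Z$ have density proportional to $r$ on $[-\pi,\pi]$. By (6.11), $r\ge1/2$ for $|\vartheta|\le1/(m\sqrt k)$, and $r\le(\pi/(m|\vartheta|))^{2k}$. Integration gives

$$P(|Z|>x)\le2\pi\bigl(\pi/(mx)\bigr)^{2k-1},\qquad x>0. \tag{6.12}$$

Put $t'=\sin^2((\vartheta+Z)/2)$ and

$$\psi(t)=(1-r(\vartheta))\,\mathbf E\,g(t').$$

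The expectation is a normalized convolution of $r$ with an even periodic function. Therefore $\psi$ is a polynomial in $t$ of degree at most $2k(m-1)$, and $\psi(0)=0$. We take $\Phi(t)=\psi(t)/t$.

*Step 3: the risk.* Let $\Omega_t$ be the event $|Z|\le\frac\kappa2\sqrt{\max(t,\alpha)}$. By (6.12),

$$P(\Omega_t^c)\le4\pi\,4^{-k}\min(1,\alpha/t)^\nu.$$

Since $|\sqrt{t'}-\sqrt t|\le|Z|/2$, on $\Omega_t$ we have $1/\lambda\le t'/t\le\lambda$ if $t\ge\alpha$, and $t'\le\lambda\alpha$ if $t<\alpha$. Thus $\psi_0(t)=\mathbf E[g(t')\mid\Omega_t]$ vanishes for $t<\alpha$ and belongs to $I_t$ throughout the positive spectrum. By (6.8), the filter $\psi_0(t)/t$ has risk at most $\lambda^{4\nu}J(\alpha,\beta)$.

Let $e=\psi-\psi_0$. From (6.11) and $0\le g\le1$ we get

$$|e(t)|\le r+P(\Omega_t^c)\le14\cdot4^{-k}(\alpha/t)^\nu\quad(t\ge\alpha),\qquad|e(t)|\le14\cdot4^{-k}km^2t\quad(t<\alpha).$$

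Put $\mu=14\cdot4^{-k}km^2\alpha$. As $1\le m\sqrt\alpha\le14/\kappa$, we have $\mu\le14^3k4^{-k}\kappa^{-2}$ and

$$|e(t)|\Lambda(t)\le\mu\Lambda(\alpha),\qquad|e(t)|\le\mu\min(1,t/\alpha)\le\frac{2\mu t}{t+\alpha}.$$

Now (6.10) gives

$$\mathcal R(\Phi)^{1/2}\le\bigl(\lambda^{2\nu}+\mu(1+3\sqrt Q)\bigr)J(\alpha,\beta)^{1/2}.$$

Here $\lambda^{2\nu}\le\exp(\delta/10)\le1+\delta/6$. We can make $\mu(1+3\sqrt Q)\le\delta/6$ with $k\le C_\nu'\ln((2+Q)/\delta)$. Since $(1+\delta/3)^2\le1+\delta$ and $\deg\Phi<2km$, (3.6) follows. ∎

**Proof of Theorem 6.** The upper bound holds because white noise belongs to $\mathcal N$. For the lower bounds we use singleton cells, so that $v_j=1$, and $D\ge\mathcal M$ by Lemma 9 and Theorem 1. Take a maximizer of (6.3) and put $d_j=a_j-b_j$.

Consider $f=\sum a_j\theta_j\varphi_j$ and $\tau\xi=-\sum b_j\theta_je_j$ with $\theta\in[-1,1]^n$. The independent observations $\langle Y,e_j\rangle\sim N(d_j\theta_j,\sigma^2)$ are sufficient. We use the following bound on the Ibragimov–Hasminskii constant from [5]: for estimating $\theta\in[-1,1]$ from one observation $N(\theta,s^2)$, there is a prior with quadratic Bayes risk at least $\frac45s^2/(1+s^2)$. Take the product of these priors for $s=\sigma/d_j$, using a symmetric sign when $d_j=0$. This gives $\mathcal M_G\ge\frac45D_n$, and hence $\mathcal M_G\ge\frac45\mathcal M$.

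For the other bound let $\kappa=z^{1/4}$. We may assume $\kappa<1/20$. Call $j$ *heavy* if $a_j^2/(\rho_j\Lambda_j^2)>\kappa^3\overline w^2$ or $b_j^2>\kappa^3\tau^2$, and *light* otherwise. By (6.4) at most $2\kappa^{-3}$ indices are heavy. Put $\tilde a_j=(\rho_jr_j)^{1/2}$. The Cauchy–Schwarz inequality $(b_j+d_j)^2\sigma^2\le(b_j^2+\sigma^2)(\sigma^2+d_j^2)$ shows that

$$\tilde a_j^2\le\min\{a_j^2,\ b_j^2+\sigma^2\}. \tag{6.13}$$

Following Pinsker [16], we use a Gaussian prior on the light coordinates. The heavy coordinates are either hidden by the deterministic error or omitted. Let $g_j$ be standard normal variables and $\eta_j$ symmetric signs, all independent.

If $z=\sigma^2/\tau^2$, take

$$f=\sum_{\rm light}a_jg_j\varphi_j+\sum_{\rm heavy}\tilde a_j\eta_j\varphi_j,\qquad\tau\xi=-\sum_{\rm light}b_jg_je_j-\sum_{\rm heavy}\tilde a_j\eta_je_j.$$

The signs do not enter the data, so the Bayes risk is $B=\sum r_j=D_n$. By (6.13), $\mathbf E\|\xi\|^2\le1+2\kappa^{-3}z=1+2\kappa$.

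Otherwise omit both heavy sums. By (6.4) and (6.13), $r_j\le(1+\tau^2/\sigma^2)\omega^2=z\mathcal M$ for every $j$. So in both cases $B\ge D_n-2\kappa\mathcal M$.

Write $f=\Lambda(K^*K)w$. The quantities $\|w\|/\overline w$ and $\|\xi\|$ do not depend on the signs. They are $\kappa^{3/2}$-Lipschitz functions of $(g_j)$ with means at most $1+\kappa$. Let $\Omega$ be the event that both are at most $1+2\kappa$. Gaussian concentration gives $P(\Omega^c)\le2\exp(-1/(2\kappa))$.

Let $(f',\xi')$ be a conditionally independent copy of $(f,\xi)$ given $Y$, and let $\Omega'$ be the corresponding event. Expanding the square around an arbitrary estimator $\hat f$ gives

$$\mathbf E\bigl[\|f-f'\|^21_{\Omega\cap\Omega'}\mid Y\bigr]=2P(\Omega\mid Y)\,\mathbf E\bigl[\|f-\hat f\|^21_\Omega\mid Y\bigr]-2\bigl\|\mathbf E[(f-\hat f)1_\Omega\mid Y]\bigr\|^2.$$

We have $\mathbf E\|f-f'\|^2=2B$. Each coordinate of $f-f'$ is a centered Gaussian variable or a multiple of the difference of two independent signs, so $\mathbf E\|f-f'\|^4\le3(2B)^2$. By the Cauchy–Schwarz inequality and $\exp(-1/(4\kappa))\le4\kappa$,

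$$\mathbf E\|\hat f-f\|^21_\Omega\ge\tfrac12\mathbf E\|f-f'\|^21_{\Omega\cap\Omega'}\ge B\bigl(1-\sqrt{6P(\Omega^c)}\bigr)\ge B(1-14\kappa).$$

The infimum of the left side over $\hat f$ is at most the Gaussian minimax risk with $\overline w$ and $\tau$ multiplied by $1+2\kappa$. Multiplying $\sigma$ by the same factor can only increase that risk, and by scaling turns it into $(1+2\kappa)^2\mathcal M_G$. Taking the supremum over $n$, we conclude that

$$\mathcal M_G\ge\frac{(1-2\kappa)(1-14\kappa)}{(1+2\kappa)^2}\,\mathcal M\ge(1-20\kappa)\mathcal M.\qquad∎$$
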